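# A Minimax Analysis of Partial Label and Mixed Membership Models on Large Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

In a partial label model, each of several samples is a mixture of unknown base distributions, and the learner is told which base distributions occur in which sample. Identifiability theory gives these labels a small role: they fix the order of base distributions that are already determined without them. We ask how many observations the labels save. For an alphabet of $k$ symbols with anchors of constant total mass, we determine the minimax error for the mixing matrix up to constant factors, for every sample size and every identifiable label pattern. There are exactly three nontrivial cases. The sample size needed for error $\epsilon$ is of order $(k/\epsilon)^{2/3}+\epsilon^{-2}$ under a rank condition. Failing that, it is of order $k/(\epsilon\log(e+k\epsilon))+\epsilon^{-2}$ if no class is always accompanied by one fixed other class. Otherwise it is of order $k/(\epsilon\log k)+k/(\epsilon^2\log^3k)$, which we show is also the cost of demixing with no labels. In all three cases, $o(k)$ observations suffice for any fixed accuracy.

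## 1 Introduction

A mutual contamination model (Blanchard and Scott, 2014) consists of $L$ unknown base distributions $P=(P_1,\dots,P_L)^T$ and an unknown row-stochastic $M\times L$ mixing matrix $\Pi=(\pi_{i,j})$. The data are $M$ independent samples
$$X^i_1,\dots,X^i_n\overset{i.i.d.}{\sim}\tilde P_i=\sum_{j=1}^L\pi_{i,j}P_j,\qquad i=1,\dots,M.$$
In the *mixed membership model* nothing else is observed. In the *partial label model* the learner also knows the support $S=(\mathbf 1_{\{\pi_{i,j}>0\}})$. Row $i$ of $S$ is the partial label of sample $i$.

Katz-Samuels and Scott (2016) showed that the mixed membership model is identifiable up to a permutation when the $P_j$ are jointly irreducible and $\Pi$ has rank $L$. The partial label model is then identifiable exactly when the columns of $S$ are distinct. Their finite sample algorithm follows the same order: it first demixes while ignoring $S$, and then uses $S$ to name the outputs.

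This raises a question. *Do partial labels have any statistical value beyond naming the classes, and if so, which label patterns have it?* On a fixed finite sample space every pattern gives the rate $n^{-1/2}$. Differences appear when the sample space is large, as with a vocabulary or a fine quantization of features. We therefore let the number of symbols $k$ vary freely with $n$.

We make the following contributions:

1. We show that label patterns fall into three classes, separated by polynomial factors in sample size, and find the minimax rate of each, including its logarithmic factors.
2. We find the minimax rate of the mixed membership model and show that the worst class of patterns does not improve on it.
3. We give estimators attaining the rates. They are consistent with $n=o(k)$, when most symbols are never observed.
4. We transfer the results from $\Pi$ to the probabilities that the base distributions assign to events.

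### 1.1 Notation

The sample space is $[k]=\{1,\dots,k\}$ with $k\ge L\ge2$, and its elements are called words. We write $\Pi_j$ for column $j$ of $\Pi$, $e_j$ for a standard basis vector, and $\mathbf 1$ for a vector of ones. The $\ell_1$ norm is $|\cdot|$, and $\|\cdot\|$ is the Euclidean or operator norm. Put
$$v_j=\Pi_j/|\Pi_j|,\qquad Z_j=\{i:S_{i,j}=0\}.$$
The Chebyshev polynomial of degree $d$ is $T_d$. Constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on $L$, $M$ and the quantities $a,\Omega$ of Section 3. They never depend on $n$, $k$ or $P$.

## 2 Related Work

Decontamination is usually built on the two-sample operator $\kappa^*(F\,|\,H)$, the largest proportion of $H$ contained in $F$ (Blanchard et al., 2010; Scott, 2015). The estimators of Katz-Samuels and Scott (2016) and Katz-Samuels et al. (2019) apply it recursively and are analyzed with the VC inequality. When the anchors may be any subset of $[k]$, this analysis gives errors of order $\sqrt{k\log n/n}$.

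### 2.1 The Demixing Problem and Topic Models

With $L$ and $M$ fixed, the optimal $\ell_1$ rates for topics with anchor words are $\sqrt{k/n}$ up to logarithms (Bing et al., 2020; Ke and Wang, 2024). Klopp et al. (2023) estimate mixing weights when some documents are pure, and Fan et al. (2026) give optimal rates for smooth base densities. These works do not consider partial labels.

### 2.2 Partial Label Model

Cour et al. (2011) and Liu and Dietterich (2014) assume that the ambiguity degree is below one. In our setting this is condition **(C′)** below. Katz-Samuels et al. (2019) point out that identifiability does not need it. We show that it nevertheless marks a boundary between two minimax rates. Our condition **(C″)** is the classical condition under which prescribed zeros identify a factor loading matrix (Anderson and Rubin, 1956).

### 2.3 Large Alphabets

We use polynomial approximation and moment matching, as developed for other functionals by Lepski et al. (1999), Valiant and Valiant (2011), and Wu and Yang (2019). Carpentier et al. (2021) estimate the smallest coordinate of a Gaussian mean vector by applying Chebyshev polynomials to exponentials, and obtain a $\log^{-3/2}$ rate. The second term of our slowest rate comes from adapting their ideas.

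Aliakbarpour et al. (2019) test whether a distribution is a mixture of two others. At constant accuracy, they show that order $k^{2/3}$ samples are necessary and sufficient if both components can be sampled, and that order $k/\log k$ are necessary if one is arbitrary. We also use three tools from distribution testing: normalized collision counts (Chan et al., 2014), instances with heavy and light words (Batu et al., 2013), and word splitting (Diakonikolas and Kane, 2016).

To our knowledge, neither the classification of label patterns nor any of the three minimax rates for $\Pi$ was previously known.

## 3 Conditions on the Partial Labels

A word $x$ is an *anchor* of class $j$ if $P_{j'}(x)=0$ for all $j'\ne j$. Fix $a\in(0,1)$. We assume a quantitative form of the support condition **(A″)** of Katz-Samuels and Scott.

**(A″ₐ)** For every $j$, the anchors of class $j$ have total $P_j$-probability at least $a$.

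The anchors are unknown, and each one may be very rare.

The matrix $\Pi$ lies in a known compact set $\Omega$ of stochastic matrices of rank $L$.

- In the partial label model, all members of $\Omega$ have support $S$. We exclude the trivial case in which every partial label is a singleton.
- In the mixed membership model, supports are arbitrary and errors are measured after the best permutation of the classes.

We assume that $\Omega$ has nonempty interior $\Omega^\circ$. The interior is taken among matrices with unit row sums that, in the partial label model, vanish outside $S$.

**Definition 1.** The *minimax error* $\mathcal E(n,k)$ is the infimum of those $\epsilon$ for which some, possibly randomized, estimator satisfies $\Pr(\|\hat\Pi-\Pi\|>\epsilon)\le1/4$ for all $\Pi\in\Omega$ and all $P$ satisfying **(A″ₐ)**.

Consider three conditions. The first is the identifiability condition of Katz-Samuels and Scott.

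**(C)** The columns of $S$ are distinct.

**(C′)** For all $j\ne j'$, some partial label contains $j'$ and omits $j$.

**(C″)** For every $j$, the submatrix of $\Pi$ with rows $Z_j$ and columns $[L]\setminus\{j\}$ has rank $L-1$.

**Proposition 1.** **(C″)** implies **(C′)**, which implies **(C)**. Suppose that for every $j$ and every $J\subseteq[L]\setminus\{j\}$, at least $|J|$ samples have a partial label that meets $J$ and omits $j$. Then almost every $\Pi$ with support $S$ satisfies **(C″)**. Otherwise none does.

*Proof.* Condition **(C′)** says that the submatrices in **(C″)** have no zero column, and it fails if two columns of $S$ are equal. By Hall's theorem, the counting condition holds exactly when each submatrix has a minor of order $L-1$ that is a nonzero polynomial in the free entries. Normalizing rows does not change rank. ∎

Our main result follows.

**Theorem 1.** Assume **(C)** in the partial label model. Then $\mathcal E(n,k)\asymp\min(1,\rho)$, with $\rho$ given below. The last column is the resulting order of the sample size needed for error $\epsilon\le c$.

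| Setting | Rate $\rho$ | Sample size |
|---|---|---|
| **(C″)** holds throughout $\Omega$ | $\rho_1=\dfrac{k}{n^{3/2}}+\dfrac1{\sqrt n}$ | $\Big(\dfrac k\epsilon\Big)^{2/3}+\dfrac1{\epsilon^2}$ |
| **(C′)** holds, and **(C″)** fails somewhere in $\Omega^\circ$ | $\rho_2=\dfrac{k}{n\log(e+k^2/n)}+\dfrac1{\sqrt n}$ | $\dfrac{k}{\epsilon\log(e+k\epsilon)}+\dfrac1{\epsilon^2}$ |
| **(C′)** fails, or the model is mixed membership | $\rho_3=\dfrac{k}{n\log k}+\sqrt{\dfrac{k}{n\log^3k}}$ | $\dfrac{k}{\epsilon\log k}+\dfrac{k}{\epsilon^2\log^3k}$ |

Theorem 1 combines Theorems 2 and 3 below. Since **(C″)** is an open condition, a small ball around any identifiable $\Pi$ falls in exactly one row. At $\epsilon=k^{-1/2}$, the three sample sizes are $k$, $k^{3/2}/\log k$ and $k^2/\log^3k$.

All three cases occur with $L=3$.

- The labels $\{1,2\},\{1,3\},\{2,3\}$, each used twice with different weights, give $\rho_1$.
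- The same labels, each used once, give $\rho_2$.
- The labels $\{1,2\},\{1,3\},\{1,2,3\}$ give $\rho_3$.

With $L=2$, the labels $\{1\},\{1,2\}$ give $\rho_3$. In this case the unknown entry $\pi_{2,1}$ equals $\kappa^*(\tilde P_2\,|\,\tilde P_1)$.

**Corollary 1.** For any class $\mathcal S$ of events with VC dimension $V\ge1$, there are estimates such that, with probability at least $3/4$,
$$\max_j\sup_{E\in\mathcal S}|\hat P_j(E)-P_j(E)|\lesssim\min(1,\rho)+\sqrt{V/n}.$$
In the last two rows of the table, for $k>L$, an error of order $\min(1,\rho)$ is unavoidable even for the single event $E=\{1\}$.

## 4 Lower Bounds

**Theorem 2.**

(a) In every case, $\mathcal E(n,k)\gtrsim\min(1,\rho_1)$.

(b) If some $\Pi\in\Omega^\circ$ violates **(C″)**, then $\mathcal E(n,k)\gtrsim\min(1,\rho_2)$.

(c) If $S$ violates **(C′)**, or the model is mixed membership, then $\mathcal E(n,k)\gtrsim\min(1,\rho_3)$.

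*Sketch.* The vector of expected counts of each word lies in the cone generated by the columns of $\Pi$, and anchors lie on its extreme rays. If **(C″)** fails, one ray $j$ can be moved without changing either $S$ or the span of the cone. We hide this move by placing a few non-anchor words inside both cones so that many moments agree.

Under **(C′)**, these extra words appear in the samples $Z_j$, where anchors of class $j$ have no counts at all. In our construction they stay within logarithmic distance of the ray. If **(C′)** fails, they can avoid $Z_j$ and use the much larger Poisson noise of the other samples. This difference produces the gap between $\rho_2$ and $\rho_3$. Full proofs are in the Appendix.

## 5 Estimation

We describe the estimators for samples of Poisson size with mean $n$. The count vector $N_x\in\mathbb Z_+^M$ of word $x$ then has independent Poisson coordinates, independently over $x$, with mean
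$$y_x=\Pi u_x,\qquad u_x=n(P_1(x),\dots,P_L(x))^T.$$
Write $s_x=|y_x|$ and $m_x=|N_x|$. Words with $s_x=0$ are ignored.

### 5.1 The SpanHat Algorithm

Under **(C″)**, the column space of $\Pi$ determines $\Pi$, and repeated words reveal that space. Let $H_{\Pi'}$ be the orthogonal projection onto the column space of $\Pi'$.

> **Algorithm 1: SpanHat**
> 1. Compute $\hat\Gamma=\sum_{x:m_x\ge2}(N_xN_x^T-\operatorname{diag}N_x)/(m_x-1)$.
> 2. Return $\Pi'\in\Omega$ minimizing $\|(I-H_{\Pi'})\hat\Gamma\|$.

### 5.2 The FilterHat Algorithm

Under **(C′)**, a word is an anchor of class $j$ exactly when its expected count in $Z_j$ is zero. Keeping the words whose observed count there is zero would leave a bias of order $k/n$. Signed weights reduce this bias by the optimal factor.

Let $F_d(z)=(1-T_d(1-2z))/(2d^2z)$, a polynomial of degree $d-1$.

> **Algorithm 2: FilterHat**
> 1. Draw independent pilot samples of Poisson size with mean $\min(n,k)$. If $x$ occurs $N'_x$ times in them, split it into $1+N'_x$ new words. Assign its occurrences in the main samples to these uniformly at random.
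> 2. Set $D=\lceil\frac18\log(e+k^2/n)\rceil$. Expand $tF_D(1-t)=\sum_{l=1}^Dq_lt^l$, and put $\psi(m)=\sum_lq_l(1-l/D)^m$, with $0^0=1$.
> 3. For each $j$, compute $Y_j=\sum_x\psi\big(\sum_{i\in Z_j}N_{x,i}\big)N_x^{(j)}$. Here $N_x^{(j)}$ is $N_x$ with the coordinates in $Z_j$ set to zero.
> 4. Return $\Pi'\in\Omega$ minimizing $\sum_j\operatorname{dist}(Y_j,\mathbb R\Pi'_j)$.

### 5.3 The GridHat Algorithm

For $b\in[1/2,1]^M$, let $h_\Pi(b)=\max_j\langle b,v_j\rangle$. Up to a known affine change, this is a two-sample $\kappa^*$ between mixtures of the $\tilde P_i$.

**Proposition 2.** For each $b$ there is an estimator satisfying $|\hat h(b)-h_\Pi(b)|\lesssim\rho_3$ with probability tending to one as $k\to\infty$, uniformly in $n$, $\Pi$ and $P$.

> **Algorithm 3: GridHat**
> 1. Compute $\hat h(b)$ for each $b$ in the finite grid $B$ of Lemma 5.
> 2. Return $\Pi'\in\Omega$ minimizing $\max_{b\in B}|h_{\Pi'}(b)-\hat h(b)|$.

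**Theorem 3.** Each of the following holds with probability at least $0.9$.

(a) If **(C″)** holds throughout $\Omega$, SpanHat has error $O(\rho_1)$.

(b) Under **(C′)**, FilterHat has error $O(\rho_2)$.

(c) GridHat has error $O(\rho_3)$ up to a permutation. In the partial label model under **(C)**, no permutation is needed.

## 6 Discussion

Demixing first and naming the classes afterwards is rate-optimal when some class is always accompanied by one fixed other class. For every other pattern, the labels save a polynomial factor over the mixed membership model in some range of $\epsilon$. When $M=L$, condition **(C″)** forces $\Pi$ to be a permutation matrix. The fastest rate therefore requires more samples than classes in any nontrivial problem.

The results apply to a general sample space with a known partition into $k$ cells, provided **(A″ₐ)** holds for the cells. We have kept $L$, $M$, $a$ and the conditioning of $\Pi$ fixed, and have not determined the optimal dependence on them. The estimators use $\Omega$, and GridHat also uses $a$.

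## 7 Appendix

### 7.1 General Lemmas

By compactness, the least singular value and the column sums of $\Pi\in\Omega$ are bounded below. In the partial label model, so are its nonzero entries. Hence there is $c_1>0$ such that for every $j$,
$$\sum_{x\text{ anchor of }j}s_x\ge c_1n,\qquad \sum_{\substack{x\text{ anchor of }j\\ s_x\ge c_1n/(2k)}}s_x\ge\frac{c_1n}2.\tag{1}$$
Also $\sum_xs_x=Mn$. We use four standard facts.

- **(F1)** A polynomial of degree at most $D$, bounded by $1$ in absolute value on $[0,1]$, has coefficients of absolute sum at most $T_D(3)\le6^D$. This follows from V. A. Markov's inequality.
- **(F2)** $F_d(0)=1$, and $0\le F_d(z)\le\min(1,1/(d^2z))$ on $[0,1]$. Indeed, $F_d(\sin^2\theta)=\sin^2(d\theta)/(d\sin\theta)^2$.
- **(F3)** On a convex body of width $w$, a polynomial $f$ of degree $D$ satisfies $\sup\|\nabla f\|\le(4D^2/w)\sup|f|$ (Wilhelmsen, 1974).
- **(F4)** A U-statistic of order $l\ge1$ in $m\ge l$ i.i.d. observations, with kernel in $[0,1]$, has variance at most $1/\lfloor m/l\rfloor\le2l/m$.

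**Lemma 1.** Let $\Pi,\Pi'$ be column permutations of members of $\Omega$. If $\|\Pi-\Pi'\operatorname{diag}(g)\|\le\delta$ for some $g\in\mathbb R^L$, then $\|\Pi-\Pi'\|\lesssim\delta$.

*Proof.* Multiplying by $\mathbf 1$ gives $\|\Pi'(\mathbf 1-g)\|\lesssim\delta$, so $\|\mathbf 1-g\|\lesssim\delta$. ∎

### 7.2 Lower Bounds

Take $P_j$ to be the point mass at $j$, and take two matrices of $\Omega^\circ$ at distance $c/\sqrt n$. The Kullback–Leibler divergence between the two data laws is $O(c^2)$. Thus
$$\mathcal E(n,k)\gtrsim n^{-1/2}.\tag{2}$$
This proves Theorem 2 for bounded $k$, so we assume that $k$ is large. We also use that $\mathcal E$ is nonincreasing in $n$. Put $a'=(1+a)/2$.

#### 7.2.1 Lemmas

**Lemma 2.** Fix $\Pi^0\in\Omega^\circ$. There is $c_2>0$ such that the following holds for large $n$. Let $\Pi^1\in\Omega$ have $d=\|\Pi^1-\Pi^0\|\le c_2$. For $b=0,1$, let $(u^b_x)_{x\in[k]}$ be random vectors in $\mathbb R_+^L$, and put $\gamma^b=(2n)^{-1}\sum_xu^b_x$. Suppose that for each $b$, with probability at least $0.95$:

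1. $\|\gamma^b-\mathbf 1\|\le c_2d$;
2. for every $j$, the words with $u^b_x\in\mathbb R_+e_j$ carry at least a fraction $a$ of $\sum_xu^b_{x,j}$.

Suppose also that the two mixture laws of Poisson counts with means $(\Pi^bu_x^b)_x$ are within total variation distance $0.1$. Then $\mathcal E(n,k)\ge d/4$.

*Proof.* On the stated event, set
$$P_j(x)=\frac{u^b_{x,j}}{2n\gamma^b_j},\qquad \Pi=\operatorname{diag}(\Pi^b\gamma^b)^{-1}\,\Pi^b\operatorname{diag}(\gamma^b).$$
Then $P$ satisfies **(A″ₐ)**. For small $c_2$, the matrix $\Pi$ lies in $\Omega$ and is within $d/8$ of $\Pi^b$.

The counts of sample $i$ are those of $\operatorname{Poi}(2n(\Pi^b\gamma^b)_i)$ draws from $(\Pi P)_i$. With probability at least $0.95$, every sample has at least $n$ draws, and we select $n$ of them at random.

An estimator with error at most $d/4$ with probability $3/4$ would give a test of $b$ whose two error probabilities are each at most $0.35$. But their sum is at least $0.9$. Permutations do not affect this argument, since the identity is the best permutation between matrices near $\Pi^0$. ∎

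The next lemma supplies the priors. The equality of marginals in its last statement is what produces $\log(e+k^2/n)$, rather than $\log k$, in $\rho_2$.

**Lemma 3.** Let $D\ge1$ be an integer, let $0<R\le\lambda D^2$, and let $\eta>0$ be below a small absolute constant. Put $\zeta=\eta R/D^2$. There are probability measures $\nu_0,\nu_1$ on pairs $(t,s)$ such that, with $C$ absolute:

1. $\nu_b$ is supported on $\{|s-b\zeta|\le t\le2R\}$;
2. $\nu_b\{(0,b\zeta)\}\ge1-C\eta$ and $\int t\,d\nu_b\le C\eta\lambda$;
3. $\nu_b\{(R,0)\}\ge\theta:=\frac\eta2\min(1,\lambda/R)$;
4. $\nu_0$ and $\nu_1$ have the same moments up to degree $D$ and the same $t$-marginal.

*Proof.* Let $\mathcal T=\{|s|\le t-\zeta\le R\}$. This is a triangle of width comparable to $R$, with apex $p_*=(\zeta,0)$. Let $p_b=(0,b\zeta)$.

For $f$ of degree at most $2D$, iterating (F3) bounds its $l$th directional derivatives on $\mathcal T$ by $(CD^2/R)^l\sup_{\mathcal T}|f|$. Taylor expansion at $p_*$ therefore gives
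$$|f(p_b)-f(p_*)|\le C\eta\sup_{\mathcal T}|f|.\tag{3}$$

Let $m=\lceil\sqrt{R/\lambda}\,\rceil\le D$ and $w(t)=F_m((t-\zeta)/R)$. By (F2) and $\zeta\le\lambda$, we have $0\le w(t)(1+t/\lambda)\le3$ on $\mathcal T$. By (3) applied to $w$, we have $w(0)\ge1/2$.

Suppose $\deg f\le D$ and $|f|\le1+t/\lambda$ on $\mathcal T$. Applying (3) to $fw$ gives $|f(p_0)-f(p_1)|\le C\eta$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $\mathcal T$ with
$$\int(1+t/\lambda)\,d|\sigma|\le C\eta,\qquad f(p_0)-f(p_1)=\int f\,d\sigma\quad\text{whenever }\deg f\le D.$$

Now subtract from $\sigma$ its image under $(t,s)\mapsto(t,0)$. The identity is preserved, because the polynomial $f(t,0)$ takes equal values at $p_0$ and $p_1$. The weighted norm at most doubles, and the $t$-marginal of $\sigma$ becomes zero.

Let $\nu_0$ and $\nu_1$ be the normalizations of
$$\delta_{p_0}+\sigma^-+2\theta\delta_{(R,0)}\qquad\text{and}\qquad\delta_{p_1}+\sigma^++2\theta\delta_{(R,0)}.$$
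These two measures have the same mass, which is $1+O(\eta)\le2$. All four statements follow. ∎

#### 7.2.2 Proof of Theorem 2(a)

By (2) and monotonicity, it suffices to treat $k^{2/3}\le n\le c_3k$. We choose $\eta$ small and then $c_3$ small. Take $\Pi^1\in\Omega$ at distance $\epsilon=\eta k/n^{3/2}$ from $\Pi^0\in\Omega^\circ$.

Under both hypotheses, let the $u_x$ be i.i.d. with the following law. With probability $p=2n(1-a')/k$, set $u_x=\mathbf 1$. Otherwise set $u_x=\lambda e_j$, with $j$ uniform and $\lambda=2nLa'/(k(1-p))$.

Each class total has mean $2n$, each anchor total has mean $2na'$, and all these totals have variance $O(n)$. Since $n^{-1/2}\le(c_3/\eta)\epsilon$, conditions 1 and 2 of Lemma 2 hold.

Let $f_\alpha(y)=e^{-|y|}y^\alpha$. The count vector of one word has law
$$Q_b(\alpha)=\frac1{\alpha!}\Big(pe^{-M}+\frac{1-p}L\sum_jf_\alpha(\lambda\Pi^b_j)\Big).$$
Because $\sum_j\Pi^b_j=\mathbf 1$, the constant and linear Taylor terms of $f_\alpha$ cancel in $Q_1-Q_0$. The Hessians of the $f_\alpha$ are bounded, uniformly in $\alpha$, on $\{y\ge0:|y|\le1/2\}$. Hence $|Q_1(\alpha)-Q_0(\alpha)|\lesssim\lambda^2\epsilon/\alpha!$, and
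$$k\,\chi^2(Q_1\|Q_0)\lesssim k\lambda^4\epsilon^2/p\lesssim\eta^2.$$
For small $\eta$, the product laws are within total variation distance $0.1$. Lemma 2 and (2) complete the proof. ∎

#### 7.2.3 Proof of Theorem 2(b) and (c)

Assume $n\ge k/\log k$, and put $\lambda=2na'/(k-L-1)\asymp n/k$. In the mixed membership model, take $S$ to be the matrix of ones. We treat two cases together.

**Case A:** $\Pi^0\in\Omega^\circ$ violates **(C″)** at class $j$. Choose $z$ with $z_j=0$ and $\|z\|_\infty=1/2$ such that $\Pi^0z$ vanishes on $Z_j$. Set
$$h=\mathbf 1,\qquad D=\lceil K\log(e+k^2/n)\rceil,\qquad R=c_4D.$$

**Case B:** every partial label containing $j'$ also contains $j\neq j'$. Take any $\Pi^0\in\Omega^\circ$, and set
$$z=e_{j'}/2,\qquad h=e_{j'},\qquad D=\lceil K\log k\rceil,\qquad R=c_4\sqrt{\lambda D}.$$

We choose $c_4$ and $\eta$ small, then $K$ large, and finally $k$ large. In both cases $R\le\lambda D^2$. We will show that
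$$\mathcal E(n,k)\gtrsim\epsilon:=\frac{\eta R}{\lambda D^2}\asymp\begin{cases}k/(n\log(e+k^2/n))&\text{in Case A},\\ \sqrt{k/(n\log^3k)}&\text{in Case B}.\end{cases}$$

This suffices. Case A gives a constant at $n=\lceil k/\log k\rceil$, so smaller $n$ follow by monotonicity. Part (b) follows from Case A and (2). In part (c) both cases apply, and $\log(e+k^2/n)\lesssim\log k$.

**Step 1: the two matrices.** Let
$$G=ze_j^T-\operatorname{diag}(z),\qquad A=I+\epsilon G,\qquad\Pi^1=\Pi^0A.$$
Then $G\ne0$, $G\mathbf 1=0$, and $\Pi^0G$ vanishes outside $S$. Since $\epsilon\le\eta$, we have $\Pi^1\in\Omega$ and $\|\Pi^1-\Pi^0\|\asymp\epsilon$.

The matrix $A$ sends $e_j$ to $e_j+\epsilon z$ and rescales every other basis vector. In both cases, the vectors $h\pm z$ and $A^{-1}(h\pm z)$ are nonnegative.

**Step 2: the priors.** We specify vectors $\bar u_x$ and set $u^b_x=A^{-b}\bar u_x$. The mean counts are then $\Pi^0\bar u_x$ under either hypothesis. Fix $w\in[1/2,1]^L$ with distinct entries and $Gw\ne0$.

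- Word $1$ has $\bar u_1=n(1-a')w$.
- Each class $l\ne j$ has one word with $\bar u_x=2na'e_l$.
- There are $k-L-1$ words with $\bar u_x=\lambda e_j+th+sz$, where the pairs $(t,s)$ are independent draws from the measure $\nu_b$ of Lemma 3.
- The last word has the deterministic vector that makes $\mathbb E\sum_x\bar u_x=2n\mathbf 1$.

First moments match, so the last vector is the same under both hypotheses. By statements 1 and 2 of Lemma 3, it equals $n(1-a')(2\cdot\mathbf 1-w)+O(\eta n)$. Thus all deterministic words have $u^b_x\ge0$.

For a random word, $\zeta=\lambda\epsilon$ gives
$$u^b_x=\lambda e_j+A^{-b}\big(th+(s-b\zeta)z\big).$$
This is nonnegative because $|s-b\zeta|\le t$. It equals $\lambda e_j$ with probability at least $1-C\eta$, and it is always within $O(R)$ of $\lambda e_j$.

Since $A\mathbf 1=\mathbf 1$, we have $\mathbb E\gamma^b=\mathbf 1$. By Chebyshev's inequality, with probability at least $0.98$,
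$$\|\gamma^b-\mathbf 1\|\lesssim\frac{\sqrt kR}n\lesssim\frac{D^2}{\eta\sqrt k}\,\epsilon=o(\epsilon)\quad\text{as }k\to\infty.\tag{4}$$
By Markov's inequality, with probability at least $0.98$ the anchors of every class have total at least $2na'(1-O(\eta))$. Conditions 1 and 2 of Lemma 2 therefore hold.

**Step 3: the two laws are close.** Only the random words have different laws. Let $Q_b$ be the law of the counts of one such word. Write $y=\Pi^0(\lambda e_j+th+sz)$, and let $\bar y$ be its value at $(t,s)=(R,0)$. Then $|y_i-\bar y_i|\le3R$. In Case B the coordinates in $Z_j$ are identically zero, and we delete them.

For product Poisson laws,
$$\sum_N\frac{\operatorname{Poi}_y(N)\operatorname{Poi}_{y'}(N)}{\operatorname{Poi}_{\bar y}(N)}=\exp\sum_i\frac{(y_i-\bar y_i)(y_i'-\bar y_i)}{\bar y_i}.$$
Statement 3 of Lemma 3 gives $Q_0\ge\theta\operatorname{Poi}_{\bar y}$. Expanding the exponential yields
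$$\chi^2(Q_1\|Q_0)\le\frac1\theta\sum_\alpha\frac{\big(\int(y-\bar y)^\alpha\,d(\nu_1-\nu_0)\big)^2}{\alpha!\,\bar y^\alpha}.\tag{5}$$
The terms with $|\alpha|\le D$ vanish.

In Case A, $y_i=t$ for $i\in Z_j$. The $t$-marginals agree, so the terms with $\alpha$ supported on $Z_j$ also vanish. We have $\bar y_i\ge R$ for all $i$, and $\bar y_i\gtrsim\lambda$ for $i\notin Z_j$. Every remaining term therefore has $\bar y^\alpha\gtrsim R^{|\alpha|}\max(1,\lambda/R)$. For small $c_4$,
$$k\chi^2\lesssim\frac{kR}{\eta\lambda}\sum_{l>D}\frac{(9MR)^l}{l!}\lesssim\frac{k^2}{\eta n}De^{-D}.$$

In Case B, all remaining coordinates have $\bar y_i\gtrsim\lambda$, and $1/\theta\le2D^2/\eta$. For small $c_4$,
$$k\chi^2\lesssim\frac{kD^2}\eta\sum_{l>D}\frac{(CR^2/\lambda)^l}{l!}\lesssim\frac k\eta D^2e^{-D}.$$

Both bounds are arbitrarily small for large $K$, uniformly in $n$ and $k$. Lemma 2 now applies. ∎

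### 7.3 Estimation

We may assume that $k$ exceeds a large constant, by adding unused words. We may also assume that the relevant $\rho$ is below a small constant, since otherwise any output in $\Omega$ suffices.

Then $n$ is large. Poisson samples of mean at most $n/4$, including the pilot samples, can be extracted from the data except with probability $O(e^{-cn})$. Replacing $n$ by $n/4$ changes each rate by a constant factor, so we work in the Poisson model of Section 5.

Below, "with high probability" means with probability as close to one as desired, after adjusting constants.

#### 7.3.1 The SpanHat Algorithm

*Proof of Theorem 3(a).* Let $r_x=y_x/s_x$. Given the totals $m_x$, the summand of $\hat\Gamma$ for word $x$ is $m_x$ times a U-statistic of order two with mean $r_xr_x^T$. Put $\Gamma=\sum_{x:m_x\ge2}m_xr_xr_x^T$. By (F4), $\mathbb E\|\hat\Gamma-\Gamma\|^2\lesssim n$.

The range of $\Gamma$ lies in the column space of $\Pi$. Moreover $\Gamma\succeq\sum_jw_jv_jv_j^T$, where $w_j$ is the sum of $m_x\mathbf 1_{\{m_x\ge2\}}$ over the anchors of class $j$. By (1),
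$$\mathbb Ew_j=\sum_{x\text{ anchor of }j}s_x(1-e^{-s_x})\gtrsim n\min(1,n/k)\asymp\sqrt n/\rho_1.$$
Also $\operatorname{Var}w_j\lesssim n$, because $m_x\mathbf 1_{\{m_x\ge2\}}=m_x-\mathbf 1_{\{m_x=1\}}$. Since $\rho_1$ is small, with high probability
$$\Gamma\succeq c(\sqrt n/\rho_1)H_\Pi,\qquad\|\hat\Gamma-\Gamma\|\lesssim\sqrt n.$$

Comparing the minimizer $\hat\Pi$ with $\Pi$ gives $\|(I-H_{\hat\Pi})\Gamma\|\lesssim\sqrt n$. Each $\Pi_j$ is the image under $\Gamma$ of a vector of norm $O(\rho_1/\sqrt n)$. Hence $\Pi_j=\hat\Pi g+O(\rho_1)$ for some vector $g$.

Restrict this equation to the rows $Z_j$, where both $\Pi_j$ and $\hat\Pi_j$ vanish. By **(C″)** and compactness, $g_{j'}=O(\rho_1)$ for $j'\ne j$. So $\Pi_j$ is within $O(\rho_1)$ of a multiple of $\hat\Pi_j$, and Lemma 1 applies. ∎

#### 7.3.2 The FilterHat Algorithm

*Proof of Theorem 3(b).* Let $n'=\min(n,k)$. Given the pilot samples, the split words follow a Poisson model with the same $\Pi$, and **(A″ₐ)** still holds. Since $\mathbb E(1+N_x')^{-1}\le n/(n's_x)$, with high probability the new model has $O(k)$ words and satisfies
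$$\sum_xs_x^2\lesssim n^2/n'.\tag{6}$$
We condition on such pilot samples.

For $W\sim\operatorname{Poi}(w)$ we have $\mathbb E(1-l/D)^W=e^{-lw/D}$. Therefore
$$f(w):=\mathbb E\psi(W)=e^{-w/D}F_D(1-e^{-w/D}).$$
By (F1), $|\psi(m)|\le6^D(1-1/D)^m$. Together with (F2), this gives
$$f(0)=1,\qquad f\ge0,\qquad wf(w)\le\frac1D,\qquad\mathbb E\psi(W)^2\le36^De^{-w/D}.\tag{7}$$

Fix $j$, and let $W_x=\sum_{i\in Z_j}N_{x,i}$, with mean $w_x$. This count is independent of $N^{(j)}_x$. Condition **(C′)** gives $w_x\gtrsim\sum_{j'\ne j}u_{x,j'}$. Hence
$$\mathbb EN^{(j)}_x=u_{x,j}\Pi_j+\xi_x,\qquad\|\xi_x\|\lesssim w_x.$$
With $\Lambda=\sum_x\psi(W_x)u_{x,j}$, we can write
$$Y_j=\Lambda\Pi_j+\sum_x\psi(W_x)\xi_x+\sum_x\psi(W_x)\big(N^{(j)}_x-\mathbb EN^{(j)}_x\big).\tag{8}$$

Fluctuations of $\Lambda$ do not change the direction of the first term, so only a lower bound on $\Lambda$ is needed. Anchors of class $j$ have $w_x=0$, so $\mathbb E\Lambda\ge an$. By (6) and (7), $\operatorname{Var}\Lambda\lesssim36^Dn^2/n'$. Our choice of $D$ gives $36^D\lesssim(e+k^2/n)^{1/2}$. Since $\rho_2$ is small, $n'\ge k/\log k$. Thus $36^D/n'\to0$ as $k\to\infty$, and $\Lambda\ge an/2$ with high probability.

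By (7), the second term of (8) has mean $O(k/D)$. Its variance is at most
$$C\,36^D\sum_xw_x^2e^{-w_x/D}\lesssim36^DDn.$$
The third term has mean zero and variance $O(36^Dn)$. So with high probability,
$$\frac{\|Y_j-\Lambda\Pi_j\|}n\lesssim\frac k{nD}+\frac{6^D\sqrt D}{\sqrt n}\lesssim\rho_2.$$
For the last step, put $\tau=k/\sqrt n$ and use
$$(e+\tau^2)^{1/4}\sqrt{\log(e+\tau^2)}\lesssim1+\frac{\tau}{\log(e+\tau^2)}.$$

These bounds hold for all $j$ at once with high probability. The minimizer then satisfies $\operatorname{dist}(Y_j,\mathbb R\hat\Pi_j)\lesssim n\rho_2$. Dividing by $\Lambda$ gives $\operatorname{dist}(\Pi_j,\mathbb R\hat\Pi_j)\lesssim\rho_2$, and Lemma 1 applies. ∎

#### 7.3.3 The GridHat Algorithm

Lemma 4 locates an atom at the end of the support of a measure from approximate moments.

**Lemma 4.** Let $\mu$ be a nonnegative measure on $[0,\Phi]$ of mass at most one, with $\mu\{\Phi\}\ge\alpha>0$. Let $d^2\ge\sqrt{3/\alpha}$, and suppose that
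$$\Big|\hat\mu_l-\int t^l\,d\mu\Big|\le200^{-d}\,\Phi^l\qquad(0\le l\le2d).\tag{9}$$
Write $T_d(t)^2=\sum_l\tau_lt^l$, and let
$$\hat\Phi=\sup\Big\{\theta>0:\sum_l\tau_l\hat\mu_l\theta^{-l}\ge2\Big\}.$$
Then $1\le\Phi/\hat\Phi\le1+\sqrt{3/\alpha}/d^2$.

*Proof.* For $\theta\ge\Phi/2$, (F1) shows that the sum differs from $\int T_d(t/\theta)^2d\mu$ by at most $36^d4^d200^{-d}<1$. For $\theta\ge\Phi$, the integral is at most $1$. For $\theta=\Phi/(1+\delta)$ with $\delta=\sqrt{3/\alpha}/d^2$, it is at least $\alpha T_d(1+\delta)^2\ge\alpha(d^2\delta)^2=3$. ∎

*Proof of Proposition 2.* Mark each observation of sample $i$ as heads with probability $b_i$, and list the occurrences of each word in random order. Word $x$ then supplies $m_x\sim\operatorname{Poi}(s_x)$ independent tosses of a coin with bias $r_x=\langle b,y_x\rangle/s_x$.

Let $\beta=h_\Pi(b)$. We have $1/2\le r_x\le\beta$, and $r_x=\beta$ for all anchors of a maximizing class. Let $D=\lfloor c_5\log k\rfloor$, with $c_5$ a small absolute constant.

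**Case 1: $n\le8kD/c_1$.** Put
$$z(s)=1-e^{-s/D},\qquad z_*=z\Big(\frac{c_1n}{2k}\Big),\qquad m=\big\lceil\sqrt{2/z_*}\,\big\rceil,\qquad d=\Big\lfloor\frac D{4m}\Big\rfloor.$$
Then $z_*\asymp n/(kD)$. Since $\rho_3$ is small, $d\asymp\sqrt{nD/k}$ exceeds any required constant. Define
$$Q(z)=\Pr\big(\operatorname{Bin}(4d,\,1-F_m(z))\ge2d\big).$$
This is a polynomial of degree at most $D$, with values in $[0,1]$ on $[0,1]$. By (F2), it is divisible by $z^{2d}$ and is at least $1/2$ on $[z_*,1]$.

Expand $Q(1-t)=\sum_{l=0}^Dq_lt^l$. Set $g(0)=0$, and
$$g(N)=N\sum_lq_l(1-l/D)^{N-1}\qquad(N\ge1).$$
For $N\sim\operatorname{Poi}(s)$, we have $\mathbb Eg(N)=sQ(z(s))$. This is $O(s^{2d+1})$ as $s\to0$, so $g(N)=0$ for $N\le2d$.

Let $U_{x,l}$ be the fraction of the $l$-subsets of the tosses of $x$ that are all heads. For $l\le2d$, the statistic
$$\hat\mu_l=\frac1{Mn}\sum_{x:m_x>2d}g(m_x)U_{x,l}$$
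is unbiased for the $l$th moment of
$$\mu=\frac1{Mn}\sum_xs_xQ(z(s_x))\,\delta_{r_x}.$$
This measure has mass at most one, and (1) gives $\mu\{\beta\}\ge c_1/(4M)$.

By (F1), $|g(N)|\le6^DN$ and $|g(N)-q_0N|\le6^DD\,\mathbf 1_{\{N\ge1\}}$. Hence $\operatorname{Var}g(m_x)\lesssim36^DD^2s_x$. By (F4),
$$\mathbb E\big[g(m_x)^2\operatorname{Var}(U_{x,l}\mid m_x)\big]\le36^DDs_x.$$
It follows that $\operatorname{Var}\hat\mu_l\lesssim36^DD^2/n$.

We have $n\ge k/D$ and $\beta\ge1/2$. For small $c_5$, Chebyshev's inequality shows that (9) holds with $\Phi=\beta$, except with probability $O(k^{-1/2})$. Lemma 4 then estimates $\beta$ with error $O(d^{-2})=O(k/(n\log k))$.

**Case 2: $n>8kD/c_1$.** Let $m=\lfloor c_1n/(8kD)\rfloor\ge1$. Cut the tosses of each word into blocks of size $2Dm$, discarding the remainder. At most $c_1n/4$ tosses are discarded in total.

With probability tending to one, there are at most $2Mn$ tosses, and at least $c_1n/2$ of them have bias $\beta$. Condition on such totals. There are then at least $k$ blocks, and a fraction at least $c_1/(8M)$ of them have bias $\beta$.

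Divide each block into $2D$ groups of $m$ tosses. For each group, let $V=(1+m^{-1/2})^{\#\text{heads}}$. For a coin of bias $r$,
$$\mathbb EV=\phi(r):=(1+r/\sqrt m)^m,\qquad\mathbb EV^2\le\phi(r)^2\Big(1+\frac1{4m}\Big)^m\le2\phi(r)^2.$$
Let $\mu$ be the empirical distribution of $\phi(r)$ over the blocks, and let $\Phi=\phi(\beta)$. Let $\hat\mu_l$ be the average over blocks of the product of the first $l$ values of $V$. This statistic is unbiased for the $l$th moment of $\mu$, with variance at most $4^D\Phi^{2l}/k$.

For small $c_5$, (9) holds with $d=D$ except with probability $O(k^{-1/2})$. Set $\hat h(b)=\phi^{-1}(\hat\Phi)$. Since $(\log\phi)'\ge\sqrt m/2$ on $(-\sqrt m,1]$, Lemma 4 gives
$$|\hat h(b)-\beta|\lesssim\frac1{D^2\sqrt m}\lesssim\sqrt{\frac k{n\log^3k}}.\qquad∎$$

**Lemma 5.** There is a finite grid $B\subset[1/2,1]^M$, depending only on $\Omega$, such that any $\Pi,\Pi'\in\Omega$ satisfy, after a permutation of the columns of $\Pi'$,
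$$\|\Pi-\Pi'\|\lesssim\delta:=\max_{b\in B}|h_\Pi(b)-h_{\Pi'}(b)|.$$
In the partial label model under **(C)**, no permutation is needed.

*Proof.* Fix $j$. There is a vector $g$ of bounded norm with $\langle g,v_{j'}\rangle=\mathbf 1_{\{j'=j\}}$. Since $\langle\mathbf 1,v_{j'}\rangle=1$ for all $j'$, class $j$ attains the maximum in $h_\Pi$ on a cube centered at $\frac34\mathbf 1+cg$. For small $c$, we may take this cube inside $[1/2,1]^M$ with side bounded below uniformly over $\Omega$. Choose $B$ so fine that every such cube contains a subgrid with $L+1$ points per side.

One vector $v'_l$ attains the maximum in $h_{\Pi'}$ at no fewer than $(L+1)^M/L$ points of this subgrid. A hyperplane contains at most $(L+1)^{M-1}$ points of the subgrid, so those points include a basis of $\mathbb R^M$. On that basis, $|\langle b,v_j-v'_l\rangle|\le\delta$. Since $B$ contains only finitely many bases, $\|v_j-v'_l\|\lesssim\delta$.

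The $v_j$ are uniformly separated. For small $\delta$, the map $j\mapsto l$ is therefore a permutation, and Lemma 1 applies. In the partial label model nonzero entries are bounded below, so matched columns have equal supports, and **(C)** forces $l=j$. If $\delta$ is not small, the claim is trivial. ∎

*Proof of Theorem 3(c).* Apply Proposition 2 with a union bound over $B$. The minimizer satisfies $\max_{b\in B}|h_{\hat\Pi}(b)-h_\Pi(b)|\lesssim\rho_3$, and Lemma 5 applies. ∎

### 7.4 Proof of Corollary 1

Let $\hat P$ be the result of applying the pseudoinverse $\hat\Pi^+$ to the vector of empirical distributions. We have $\|\hat\Pi^+\|\lesssim1$ and $\hat\Pi^+\Pi-I=\hat\Pi^+(\Pi-\hat\Pi)$. The expected uniform deviation of each empirical distribution on $\mathcal S$ is $O(\sqrt{V/n})$. Theorem 3 gives the upper bound.

For the lower bound, use the priors of Section 7.2.3. By (4), under hypothesis $b$ the base distributions constructed in Lemma 2 satisfy
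$$\big(P_l(\{1\})\big)_{l\in[L]}=\tfrac12(1-a')A^{-b}w+o(\epsilon).$$
Since $Gw\ne0$, these two vectors differ by order $\epsilon$. This remains true after any permutation, because the entries of $w$ are distinct. The testing argument of Lemma 2 thus gives a lower bound of order $\epsilon$, and smaller $n$ follow by monotonicity.

It remains to obtain the term $n^{-1/2}$, which also covers bounded $k$. Fix $\Pi$, take $P_j=\delta_j$ for $j\ge2$, and take $P_1=p\delta_1+(1-p)\delta_{L+1}$. Comparing $p=1/2$ with $p=1/2+c/\sqrt n$ gives the bound as in (2). ∎

## References

M. Aliakbarpour, R. Kumar, and R. Rubinfeld. Testing mixtures of discrete distributions. *COLT*, 2019.

T. W. Anderson and H. Rubin. Statistical inference in factor analysis. *Third Berkeley Symposium on Mathematical Statistics and Probability*, 1956.

T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith, and P. White. Testing closeness of discrete distributions. *Journal of the ACM*, 2013.

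X. Bing, F. Bunea, and M. Wegkamp. A fast algorithm with minimax optimal guarantees for topic models with an unknown number of topics. *Bernoulli*, 2020.

G. Blanchard, G. Lee, and C. Scott. Semi-supervised novelty detection. *JMLR*, 2010.

G. Blanchard and C. Scott. Decontamination of mutually contaminated models. *AISTATS*, 2014.

A. Carpentier, S. Delattre, E. Roquain, and N. Verzelen. Estimating minimum effect with outlier selection. *Annals of Statistics*, 2021.

S.-O. Chan, I. Diakonikolas, G. Valiant, and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.

T. Cour, B. Sapp, and B. Taskar. Learning from partial labels. *JMLR*, 2011.

I. Diakonikolas and D. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.

J. Fan, Z. T. Ke, and Z. Shi. Optimal demixing of nonparametric densities. arXiv:2603.27457, 2026.

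J. Katz-Samuels and C. Scott. A mutual contamination analysis of mixed membership and partial label models. arXiv:1602.06235, 2016.

J. Katz-Samuels, G. Blanchard, and C. Scott. Decontamination of mutual contamination models. *JMLR*, 2019.

Z. T. Ke and M. Wang. Using SVD for topic modeling. *Journal of the American Statistical Association*, 2024.

O. Klopp, M. Panov, S. Sigalla, and A. Tsybakov. Assigning topics to documents by successive projections. *Annals of Statistics*, 2023.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

L.-P. Liu and T. G. Dietterich. Learnability of the superset label learning problem. *ICML*, 2014.

C. Scott. A rate of convergence for mixture proportion estimation, with application to learning from noisy labels. *AISTATS*, 2015.

G. Valiant and P. Valiant. Estimating the unseen: an $n/\log n$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.

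D. R. Wilhelmsen. A Markov inequality in several dimensions. *Journal of Approximation Theory*, 1974.

Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.
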